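# Stable and Certifiable Generation of Context-Free Languages with Almost Full Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certifiable generator must recognize, after finitely many observations, that its output is contained in the unknown target language. For context-free languages, undecidability appears to rule out such an algorithm. Two grammars can agree up to an uncomputably large length and then differ, and one cannot decide whether two grammars share infinitely many words. We show that these obstacles disappear if an arbitrarily small amount of entropy may be lost. There is an elementary function $N(n,\varepsilon)$ with the following property. If any number of grammars with at most $n$ nonterminals generate infinite languages that agree up to length $N(n,\varepsilon)$, then their intersection has entropy within $\varepsilon$ of each of them. The grammars may be arbitrarily ambiguous. Consequently, an algorithm with membership queries certifies a valid subset of almost full entropy within an elementary number of rounds. Without queries, a generator stabilizes on such a subset once it has seen a teaching set of elementary length. The loss is unavoidable: no algorithm certifies full entropy, or even positive density.

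## 1 Introduction

In the model of Kleinberg and Mullainathan [KM24], a learner reads an enumeration of a target language and must eventually produce only valid new words. Mansouri, Pour, Velegkas and Zilles [MPVZ26] ask when the learner can *know* that it has reached this point. They characterize such *certifiable* generation, as well as the *stable* generation of [KMV25], by finite witnesses. Each language must have a finite witness, and the languages sharing a witness must have an infinite intersection.

These characterizations leave two questions for any concrete class. The first is whether an algorithm can find and recognize the witnesses; resource bounds for generation with queries are raised as a future direction in [MPVZ26]. The second is how much of the target is certified. An infinite set such as $\{0^t:t\geq1\}$ may be a negligible part of the target, which is the concern behind work on breadth and density [KMV25, CP25, KW25].

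For context-free languages, the known results are discouraging. Arenas et al. [ABCK25] show that the number of examples needed for uniform generation has no computable bound, already for two grammars. Chen, Ma and Li [CML25] show that no computable bound limits the length of the labeled examples needed to identify a grammar. A learner that stops in computable time is therefore left with many candidate grammars. They may differ on long words, and they may parse the words they share in unrelated ways. A certified output must lie in all of them.

**Main Contributions.** We prove that the remaining candidates always have a very large intersection. If infinite context-free languages with grammars of bounded size agree up to an elementary length, then their intersection has almost the same exponential growth rate as each of them (Theorem 3.1). In particular, there is an algorithm that either distinguishes two grammars or guarantees that they share almost all of their entropy (Corollary 3.7). The guarantee extends to every regular set of bounded complexity, such as the completions of a short prompt (Corollary 3.8).

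It follows that context-free languages of bounded size are certifiably generatable with query feedback, in an elementary number of rounds and with arbitrarily small entropy loss (Theorem 4.1). Both the loss and the queries are necessary (Theorem 4.2). From positive examples alone, the same breadth is attained stably, with teaching sets of elementary length (Theorem 5.1).

Two earlier lines of work circumvent the undecidability of equivalence in other ways. Fischer, Magniez and de Rougemont [FMR10] test approximate equivalence of context-free languages under the edit distance with moves. This yields words of one language that are close to the other, whereas certification needs words that belong to both. Ginsburg and Spanier [GS64] decide inclusion for bounded context-free languages, and Ganty, Majumdar and Monmege [GMM12] use such languages as underapproximations. This does yield common words, but bounded languages have entropy zero.

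Our proof starts from a pumping family that carries almost all the entropy, and asks how much information the two pumped sides share. If they share little, we start from periodic words and resample them without disturbing any candidate's parse. If they share a lot, we show that every candidate is forced to parse the two sides in step, and we extract a common pumping family.

## 2 Preliminaries

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. The domain is $\Sigma^+$, and $\Lambda$ is the empty word. **Both $\log$ and $\exp$ have base $|\Sigma|$.** Throughout, $1/\varepsilon$ is a positive integer. A function is *elementary* if it is bounded by a tower of exponentials of fixed height in its arguments, with $1/\varepsilon$ in place of $\varepsilon$. We take elementary bounds to be computable and nondecreasing.

Write $L^{\le t}$ for the set of words of $L$ of length at most $t$.

**Definition 2.1.** The *entropy* of an infinite language $L$ is
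$$h(L)=\liminf_{t\to\infty}\frac{\log|L^{\le t}|}{t}\in[0,1].$$
For finite $L$ we put $h(L)=-\infty$.

For context-free languages the limit exists (see the proof of Lemma 3.3), so this is the usual entropy [Kui70]. We will often use the following observation, in which $C$ is a constant:
$$|L\cap\Sigma^t|\ge \exp(rt-C)\ \text{ for all $t$ in an infinite arithmetic progression}\quad\Longrightarrow\quad h(L)\ge r. \tag{1}$$

A *grammar* is a context-free grammar in Chomsky normal form, with start symbol $S$ and no useless nonterminals. Let $\mathrm{CF}_n$ be the collection of infinite languages that have a grammar with at most $n$ nonterminals. It has at most $2^{n^3+n|\Sigma|}$ members. A list of grammars for them is computable from $n$, because finiteness is decidable. See [HU79] for standard facts about grammars.

We use the models of [MPVZ26]. A *generator* maps each finite sequence of examples to an infinite set. With *query feedback* [CP25], it also asks one membership query about the target $K$ per round.

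**Definition 2.2** ([KMV25, MPVZ26]). Let $\mathcal L$ be a collection of infinite languages.

1. A generator *stably generates* $\mathcal L$ if, on every enumeration of every $K\in\mathcal L$, its output is eventually a fixed subset of $K$.
2. A finite $T\subseteq K$ is a *stable generation teaching set* if this fixed output is reached whenever the examples, all drawn from $K$, include $T$.
3. A generator *certifiably generates* $\mathcal L$ if it eventually issues a certificate on every enumeration of every $K\in\mathcal L$, and every certified output is contained in all members of $\mathcal L$ consistent with the examples and answers so far.

**Definition 2.3.** A stable or certifiable generator has *loss at most* $r\geq 0$ if, for every target $K$, each of its final or certified outputs $G$ satisfies $h(G)\ge h(K)-r$.

Our generators output finite lists of grammars, which denote their intersections. Membership in such an output is decidable in time cubic in the length of the word.

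## 3 Finite Witnesses for Context-Free Languages

**Theorem 3.1.** *There is an elementary function $N(n,\varepsilon)$ such that the following holds. If $L_1,\dots,L_m\in\mathrm{CF}_n$ contain the same words of length at most $N(n,\varepsilon)$, then*
$$h(L_1\cap\dots\cap L_m)\ \ge\ \max_i h(L_i)-\varepsilon .$$

### 3.1 Skeletons and Cores

We need three lemmas about a single grammar. They use familiar techniques and are proved in Appendix A.

The first turns a parse tree into a system of local constraints, in the spirit of the interchange lemma [ORW85]. For a nonterminal $A$, and for $B$ a nonterminal or $\Lambda$, let
$$C_{A,B}(p,q)=\{(x,y)\in\Sigma^p\times\Sigma^q: A\Rightarrow^* xBy\}.$$
A *piece* is a tuple $(A,B,I,J)$, where $I$ and $J$ are possibly empty intervals of positions and $I$ lies to the left of $J$. A word $W$ *satisfies* the piece if $A\Rightarrow^*W[I]\,B\,W[J]$.

**Lemma 3.2.** *Fix a grammar with at most $n$ nonterminals, and cut a word $W$ into $k$ nonempty consecutive blocks. Every parse tree of $W$ determines a list of $2k-1$ pieces, its* skeleton*, with the following properties.*

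- *(a) The intervals of the pieces partition the positions of $W$, and each lies inside one block.*
- *(b) $W$ satisfies all the pieces. Every word of length $|W|$ that does so is generated by the grammar.*
- *(c) If a piece $(A,B,I,J)$ has $I,J\neq\varnothing$, then a node labeled $A$ spans exactly the positions from $\min I$ to $\max J$.*
- *(d) There are no positions $i<j<i'<j'$ with $i,i'$ in one piece and $j,j'$ in another.*

*For a fixed cutting into blocks of length at most $\ell$, at most $(2(n+1)(\ell+1))^{4k}$ skeletons arise from all words and trees.*

A *core* consists of words $u,w,v$ and a nonempty set $P\subseteq\Sigma^p\times\Sigma^q$. Its *width* is $b=p+q\geq1$, and its *rate* is $\rho=(\log|P|)/b\le1$. We write $X$ and $Y$ for the two projections of $P$. For $z=(x_1,y_1)\cdots(x_t,y_t)\in P^*$, put
$$f(z)=x_1\cdots x_t,\qquad g(z)=y_t\cdots y_1,\qquad W(z)=u\,f(z)\,w\,g(z)\,v.$$
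The map $W$ is injective. A language *contains* the core if it contains every $W(z)$. Its entropy is then at least $\rho$, by (1).

**Lemma 3.3.** *There is an elementary $c=c(n)$ such that every grammar with at most $n$ nonterminals and infinite language $L$ has the following properties.*

- *(a) $|C_{A,B}(p,q)|\le(p+q+2)^c\exp(h(L)(p+q))$ for all $A,B,p,q$.*
- *(b) For every $\ell\ge1$, $L$ contains a core with $|uwv|\le c$, width at most $2\ell+c$, and rate at least $h(L)-c\log(2\ell+2)/\ell$.*

The third lemma is a quantitative instance of the theory of bounded languages [GS64].

**Lemma 3.4.** *There is an elementary $M_0(n,s)\geq1$ such that the following holds. Suppose that $L\in\mathrm{CF}_n$, $|uxwyv|\le s$, $M\ge M_0(n,s)$, and $ux^Mwy^Mv\in L$. Then there is $R\ge1$ with $ux^{M+jR}wy^{M+jR}v\in L$ for all $j\ge0$.*

### 3.2 Cores with Nearly Independent Sides

We first consider a core for which $P$ is fairly dense in $X\times Y$. Here the periodic words of the core, a set of entropy zero, already force the intersection to have almost the full rate.

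**Proposition 3.5.** *For all $m,n,\varepsilon$ there are $\eta\in(0,1]$ and $b_0$, with $1/\eta$ and $b_0$ elementary, such that the following holds. Suppose that a core satisfies*
$$b\ge\max(b_0,|uwv|)\qquad\text{and}\qquad |X||Y|\le\exp(\eta b)\,|P|.$$
*If $L_1,\dots,L_m\in\mathrm{CF}_n$ contain $W(z)$ whenever $|z|\le t_1$, where $t_1$ is elementary in $m,n,1/\varepsilon,b$, then $h(\bigcap_iL_i)\ge\rho-\varepsilon/2$.*

*Proof.* Set
$$\delta=\frac{\varepsilon}{12},\qquad D=\frac{12m}{\delta},\qquad \eta=\frac{\delta}{D(D+2)^{2D}}.$$
Define thresholds $\theta_0=\exp(-\eta bD)$ and $\theta_a=\theta_{a-1}^{D+2}$ for $1\le a\le 2D$. They decrease to $\theta_{2D}=\exp(-\delta b)$. We choose $b_0\geq 2$ below.

**A random periodic word.** Draw $(x_1,y_1),\dots,(x_D,y_D)$ independently and uniformly from $P$. Write $\xi=(\xi_1,\dots,\xi_{2D})=(x_1,\dots,x_D,y_1,\dots,y_D)$. Let $\Omega_a=X$ for $a\le D$ and $\Omega_a=Y$ for $a>D$. By hypothesis, the probability of each value of $\xi$ is at most $\theta_0^{-1}$ times its probability under the uniform distribution on $\prod_a\Omega_a$.

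Let $t_1=D\,M_0(n,(D+1)b)$. Apply Lemma 3.4 to every outcome $\xi$ and every $L_i$, and multiply the resulting periods. We obtain an infinite arithmetic progression of integers $M$ such that
$$W_\xi=u\,(x_1\cdots x_D)^M\,w\,(y_D\cdots y_1)^M\,v\ \in\ \bigcap_iL_i\qquad\text{for every outcome }\xi.$$
Fix such an $M$. Call the $k=2DM$ displayed occurrences of the words $\xi_a$ *cells*, and call $a$ the *type* of the cell. Use the nonempty cells and the nonempty words among $u,w,v$ as blocks. For each $\xi$ and each $i$, fix a skeleton of $W_\xi$ in the grammar of $L_i$. From now on, a piece means a piece of one of these $m$ skeletons.

**Frozen cells.** A cell is *frozen* if it meets more than $D$ pieces, or if it shares a piece with another cell of the same type. We claim that at most $\delta k$ cells are frozen.

There are at most $2m(k+3)\le4mk$ pieces, and each meets at most two cells. So at most $8mk/D$ cells are frozen for the first reason.

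For the second reason, number the cells from left to right and fix one skeleton. Consider the distinct intervals $[s,s')$ such that $s<s'$ are cells of equal type that share a piece. Their lengths are positive multiples of $D$. By Lemma 3.2(d), any two are nested or disjoint, so they form a forest under inclusion.

An interval with at most one child has at least $D$ points outside its children. These sets of points are disjoint, so there are at most $k/D$ such intervals. Intervals with two or more children are no more numerous than leaves. Hence there are at most $2k/D$ intervals, with at most $4k/D$ endpoints. Over all $m$ skeletons and both reasons, at most $12mk/D=\delta k$ cells are frozen.

**Resampling.** We modify $W_\xi$ in rounds $a=1,\dots,2D$, keeping the skeletons fixed. At the start of round $a$, consider each unfrozen cell $Z$ of type $a$. Let $\mathrm{Sol}(Z)$ be the set of words of $\Omega_a$ that can be written in $Z$, with all other blocks unchanged, so that every piece meeting $Z$ is satisfied. If
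$$|\mathrm{Sol}(Z)|\ge\theta_a|\Omega_a|,$$
we *refresh* $Z$ by writing in it an independent, uniformly random member of $\mathrm{Sol}(Z)$. Otherwise $Z$ *fails* and is left unchanged.

No piece meets two unfrozen cells of the same type. Thus all pieces remain satisfied after each round. By Lemma 3.2(b), the final word $W'$ lies in $\bigcap_iL_i$.

**Failures are rare.** The estimate is similar to those used in dependent random choice [FS11]: a random word rarely lands in a small solution set.

Fix a cell $Z$ of type $a$. When $Z$ is unfrozen, call the other cells sharing a piece with it its *neighbors*, and number them from left to right. There are at most $D$ neighbors, and none has type $a$. The *situation* of $Z$ at the start of round $a$ records:

- for each piece $(A,B,I,J)$ meeting $Z$, its grammar and its labels $A,B$;
- for each nonempty interval of such a piece, its endpoints relative to its block, and whether that block is $Z$, $u$, $w$, $v$, or the neighbor with a given number;
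- for each neighbor, its type and whether it has been refreshed.

No absolute position is recorded, and every block has length at most $b$. So there are at most $b^{c'}$ situations, where $c'$ is elementary in $m,n,D$ and does not depend on $M$.

Fix a situation $\sigma$, and let $\zeta$ list the contents of the refreshed neighbors. Every other neighbor still holds some $\xi_{a'}$ with $a'\ne a$. In situation $\sigma$, the set $\mathrm{Sol}(Z)$ is therefore a fixed function $\mathrm{Sol}_\sigma(\xi,\zeta)$ that does not depend on $\xi_a$. It contains $\xi_a$, which is the current content of $Z$. So if $Z$ fails in situation $\sigma$, then $(\xi,\zeta)$ belongs to
$$E_\sigma=\{(\xi,\zeta):\ \xi_a\in\mathrm{Sol}_\sigma(\xi,\zeta),\ \ |\mathrm{Sol}_\sigma(\xi,\zeta)|<\theta_a|\Omega_a|\}.$$
By fixing every coordinate except $\xi_a$, we see that $E_\sigma$ has measure at most $\theta_a$ under the uniform distribution on the product of the domains.

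We compare the actual distribution with the uniform one. Once $\xi$ is given, the skeletons and the neighbors of $Z$ are determined. Given also all earlier random choices, a neighbor of type $a'<a$ is refreshed to any particular word with probability at most
$$\frac1{\theta_{a'}|\Omega_{a'}|}\le\frac1{\theta_{a-1}|\Omega_{a'}|}.$$
Hence the probability that $\sigma$ occurs together with a particular value of $(\xi,\zeta)$ is at most $\theta_0^{-1}\theta_{a-1}^{-D}$ times the uniform probability of that value. Summing over situations gives
$$\Pr[Z\text{ fails}]\ \le\ b^{c'}\theta_0^{-1}\theta_{a-1}^{-D}\theta_a\ =\ b^{c'}\theta_0^{-1}\theta_{a-1}^{2}\ \le\ b^{c'}\exp(-\eta bD).$$
Choose an elementary $b_0$ so that this is at most $\delta$ for all $b\ge b_0$. The expected number of cells that are never refreshed is then at most $2\delta k$.

**Counting.** Each cell is rewritten at most once. Apply the chain rule for Shannon entropy to the final contents of the cells, in order of type and conditioned on $\xi$. A refreshed cell of type $a$ contributes $\log|\mathrm{Sol}(Z)|\ge\log|\Omega_a|-\delta b$. Any other cell contributes $0\ge\log|\Omega_a|-b$. Since $|X||Y|\ge|P|$,
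$$H(W'\mid\xi)\ \ge\ DM\log(|X||Y|)-3\delta bk\ \ge\ DMb\,(\rho-6\delta).$$
Thus $\bigcap_iL_i$ has at least $\exp(DMb(\rho-\varepsilon/2))$ words of length $|uwv|+DMb$. This holds for every $M$ in the progression, so (1) completes the proof. ∎

### 3.3 Cores with Correlated Sides

If $P$ is sparse in $X\times Y$, as it is for palindromes, then $\xi$ is far from uniform and the preceding argument fails. We use the correlation instead. A grammar that often derives $x_j$ and $y_j$ in different pieces pays twice for the information they share, and so has too much entropy.

Call a core *$\gamma$-balanced* if, for a uniform $(x,y)\in P$, each value of $x$ has probability at most $\exp(\gamma b)/|X|$ and each value of $y$ has probability at most $\exp(\gamma b)/|Y|$.

We use the following case of Finner's inequality [Fin92]. Suppose that each event $E_\pi$ is determined by a subset of some independent random variables, and that each variable belongs to at most two of these subsets. Then
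$$\Pr\Big[\bigcap_\pi E_\pi\Big]\le\prod_\pi\Pr[E_\pi]^{1/2}. \tag{2}$$

**Proposition 3.6.** *Let $\eta\in(0,1]$ and $\gamma=\varepsilon\eta/(48m)$. Suppose that a $\gamma$-balanced core satisfies*
$$b\ge|uwv|\qquad\text{and}\qquad|X||Y|>\exp(\eta b)\,|P|.$$
*Let $L_1,\dots,L_m\in\mathrm{CF}_n$ have entropy at most $\rho+\gamma$. If they contain $W(z)$ whenever $|z|\le t_2$, where $t_2$ is elementary in $m,n,1/\varepsilon,1/\eta,b$, then $h(\bigcap_iL_i)\ge\rho-\varepsilon/2$.*

*Proof.* Let $G=\bigcap_iL_i$ and $\delta=\varepsilon/(8m)$, so that $\gamma=\delta\eta/6$. We have $p,q\ge1$, since otherwise $|X||Y|=|P|$. With $c$ from Lemma 3.3, choose an elementary $\ell$ such that
$$\Phi:=4\log\big(2(n+1)(\ell+1)\big)+c\log(2\ell+2)+4b\ \le\ \delta\eta\ell/24.$$
Put $\Theta=(n|\Sigma|^{2\ell+2})^m$. Then choose an elementary $t=t_2\ge\ell$ such that
$$\exp(-\delta\eta tb/8)\le\frac1{2m},\qquad \ell+\Theta+\log2+\Theta\log\big((t+1)^2\Theta+1\big)\le\frac{\varepsilon t}{4}. \tag{3}$$

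Let $z=z_1\cdots z_t$ be uniform in $P^t$, with $z_j=(x_j,y_j)$. Cut the positions of $W(z)$, independently of $z$, into $k\le3tb/\ell$ blocks of length at most $\ell$. By the choice of $\ell$,
$$k\Phi\le\delta\eta tb/8\qquad\text{and}\qquad4k\le\delta t.$$

**Every grammar keeps the two sides together.** Given a skeleton, call an index $j$ *cut* if the occurrence of $x_j$ or that of $y_j$ does not lie within a single interval. There are fewer than $4k$ intervals, so at most $4k$ indices are cut. Call an uncut index *joined* if its two occurrences lie in the same piece, and *split* otherwise. These notions depend on the skeleton but not on $z$.

Fix $i$, and fix a skeleton for the grammar of $L_i$ with at least $\delta t$ split indices. For each piece $\pi=(A,B,I,J)$, let $E_\pi$ be the event that some pair in $C_{A,B}(|I|,|J|)$, written on $I$ and $J$, agrees with $W(z)$ on all occurrences in $\pi$ that have uncut indices. If $W(z)$ satisfies $\pi$, then $E_\pi$ holds. Each $z_j$ affects at most two of these events.

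By a union bound and independence, $\Pr[E_\pi]$ is at most $|C_{A,B}(|I|,|J|)|$ times one factor for each uncut index that occurs in $\pi$. A joined index gives the factor $1/|P|$. A split index gives $\exp(\gamma b)/|X|$ in one piece and $\exp(\gamma b)/|Y|$ in another. The product of these two factors is at most $\exp(-(\eta-2\gamma)b)/|P|$.

Multiply over all pieces and use Lemma 3.3(a), together with $h(L_i)\,|W(z)|\le(\rho+\gamma)tb+b$. This gives
$$\begin{aligned}
\prod_\pi\Pr[E_\pi]&\le(2\ell+2)^{2kc}\,\exp\big((\rho+\gamma)tb+b\big)\,|P|^{-(t-4k)}\,\exp\big(-(\eta-2\gamma)\delta tb\big)\\
&\le(2\ell+2)^{2kc}\exp\big(5kb-\delta\eta tb/2\big).
\end{aligned}$$
Now apply (2) and sum over skeletons using Lemma 3.2. The probability that $W(z)$ has a skeleton in this grammar with at least $\delta t$ split indices is at most
$$\exp(k\Phi-\delta\eta tb/4)\le\exp(-\delta\eta tb/8)\le\frac1{2m}.$$

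Call $z$ *good* if this happens for none of the $m$ grammars. At least half of $P^t$ is good. For each good $z$, fix a parse tree of $W(z)$ in each grammar. Call an index $j\le t-\ell$ *aligned* if it is joined in all $m$ skeletons. At most $2m\delta t+\ell=\varepsilon t/4+\ell$ indices are not aligned.

**Common pumps.** Let $j$ be aligned. At least $\ell$ letters separate $x_j$ from $y_j$, so they lie in different intervals of their piece. By Lemma 3.2(c), the $i$th tree has a node, labeled $A_i$ say, that spans the factor
$$\alpha_i\,f(z_j\cdots z_t)\,w\,g(z_j\cdots z_t)\,\beta_i$$
around the central $w$, where $|\alpha_i|,|\beta_i|\le\ell$. Give $j$ the *label* $\tau=(A_i,\alpha_i,\beta_i)_{i\le m}$. There are at most $\Theta$ labels.

Let $Q_\tau$ be the set of all $\zeta\in P^+$ such that, for every $i$, there are words $s,s'$ with
$$\alpha_if(\zeta)=s\alpha_i,\qquad g(\zeta)\beta_i=\beta_is',\qquad A_i\Rightarrow^*sA_is'.$$
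This set has two properties.

First, if $j<j'$ both have label $\tau$, then $z_j\cdots z_{j'-1}\in Q_\tau$. Indeed, in each tree the span of the node for $j'$ lies strictly inside the span of the node for $j$. So it is a descendant, and the words remaining on its left and right serve as $s$ and $s'$.

Second, suppose that index $j$ of a good $z$ has label $\tau$, and write $z=z'z''$ with $z''=z_j\cdots z_t$. For $\zeta\in Q_\tau$ we have
$$A_i\ \Rightarrow^*\ s\,\alpha_if(z'')\,w\,g(z'')\beta_i\,s'\ =\ \alpha_if(\zeta z'')\,w\,g(\zeta z'')\beta_i .$$
Iterating and substituting into each tree gives $W(z'\zeta_1\cdots\zeta_ez'')\in G$ for all $\zeta_1,\dots,\zeta_e\in Q_\tau$.

By (3), a good $z$ has more than $\Theta$ aligned indices. Two of them share a label, so $G$ is infinite and $h(G)\ge0$. Moreover, by (1), every label that occurs in a good $z$ satisfies
$$|Q_\tau\cap P^d|\le\exp(h(G)\,bd)\qquad\text{for all }d\ge1. \tag{4}$$

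**Counting.** Decompose a good $z$ as follows. Take its first aligned index $j$ and the last index $j'\geq j$ with the same label $\tau$. Mark the segment $z_j\cdots z_{j'-1}$, which is empty or belongs to $Q_\tau$. Repeat from the first aligned index after $j'$.

No label is used twice, so there are at most $\Theta$ steps. Every unmarked index is either unaligned or one of the indices $j'$. Hence at most $\varepsilon t/4+\ell+\Theta$ indices are unmarked.

The word $z$ is determined by the endpoints and labels of its marked segments, its unmarked letters, and the contents of its marked segments. By (4),
$$\tfrac12\exp(\rho bt)\ \le\ \big((t+1)^2\Theta+1\big)^{\Theta}\,\exp\big(b(\varepsilon t/4+\ell+\Theta)\big)\,\exp\big(h(G)\,bt\big).$$
Taking logarithms, dividing by $bt$, and using (3) gives $h(G)\ge\rho-\varepsilon/2$. ∎

### 3.4 Combining the Two Cases

*Proof of Theorem 3.1.* By removing or adding repetitions, we may assume that $m=2^{n^3+n|\Sigma|}$. Let $L_1$ have the largest entropy $h$. Take $\eta$ and $b_0$ from Proposition 3.5, and put $\gamma=\varepsilon\eta/(48m)$.

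By Lemma 3.3(b), $L_1$ contains a core of elementary width with $|uwv|\le c$ and rate at least $h-\gamma/2$. Replacing its set of pairs by $\{(f(z),g(z)):|z|=j\}$ multiplies the width by $j$ and preserves the rate. We thus obtain a core in $L_1$, with set of pairs $P_0$ and elementary width $b$, such that
$$b\ge\max(b_0,c)\qquad\text{and}\qquad|\Sigma|(b+1)^2\le\exp(\gamma b/2).$$

We next balance this core. For $(x,y)\in P_0$, let $d(x)$ and $d'(y)$ count the pairs of $P_0$ with first component $x$ and second component $y$, respectively. The pair $(\lfloor\log d(x)\rfloor,\lfloor\log d'(y)\rfloor)$ takes at most $(b+1)^2$ values. Let $P\subseteq P_0$ be a largest class on which it is constant, with value $(e,e')$.

Then $|P|\ge|P_0|/(b+1)^2$, so the new core has rate $\rho\ge h-\gamma$. Also $|X|\le|P_0|\exp(-e)$. Under the uniform distribution on $P$, each $x\in X$ therefore has probability at most
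$$\frac{\exp(e+1)}{|P|}\le\frac{|\Sigma|(b+1)^2}{|X|}\le\frac{\exp(\gamma b)}{|X|}.$$
The same argument applies to $Y$, so the core is $\gamma$-balanced. Furthermore, $h(L_i)\le h\le\rho+\gamma$ for every $i$.

Let $N(n,\varepsilon)$ be an elementary upper bound on $(\max(t_1,t_2)+1)\,b$. The words $W(z)$ with $|z|\le\max(t_1,t_2)$ lie in $L_1$ and have length at most $N(n,\varepsilon)$. Hence they lie in every $L_i$. Apply Proposition 3.5 if $|X||Y|\le\exp(\eta b)|P|$, and Proposition 3.6 otherwise. In both cases,
$$h\Big(\bigcap_iL_i\Big)\ge h-\gamma-\varepsilon/2\ge h-\varepsilon. \qquad\blacksquare$$

Comparing two grammars on all words up to length $N(n,\varepsilon)$ gives the following.

**Corollary 3.7.** *There is an elementary-time algorithm that, given $\varepsilon$ and grammars for infinite languages $K$ and $L$, either finds a word on which they differ or correctly reports that $h(K\cap L)\ge\max(h(K),h(L))-\varepsilon$.*

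An output of high entropy could still neglect the slowly growing parts of the target. A larger threshold prevents this for every part defined by a small automaton.

**Corollary 3.8.** *Let $n'=ns^2+1$. Suppose that $L_1,\dots,L_m\in\mathrm{CF}_n$ agree up to length $\max(N(n',\varepsilon),2^{n'+1})$, and let $G=\bigcap_iL_i$. For every language $R$ accepted by a finite automaton with at most $s$ states,*
$$h(G\cap R)\ge h(L_1\cap R)-\varepsilon.$$
*If $L_1\cap R$ is finite, then $G\cap R=L_1\cap R$.*

*Proof.* Each $L_i\cap R$ is empty or has a grammar with at most $n'$ nonterminals. By the pumping lemma, it is infinite exactly when it has a word of length between $2^{n'}$ and $2^{n'+1}$. Otherwise all its words are shorter than $2^{n'}$. So these languages are either all finite and equal, or all infinite. In the second case, apply Theorem 3.1 to them. ∎

**Remark 3.9.** Theorem 3.1 has no analogue for context-sensitive grammars, even if we ask only for a computable threshold and an infinite intersection. Given a Turing machine, let $H$ be the set of nonempty words $w$ such that the machine runs for more than $|w|$ steps. The languages $H\cup0^+$ and $H\cup1^+$ are effectively context-sensitive. If the machine halts after $s$ steps, they agree below length $s$ and have a finite intersection. A computable threshold would therefore bound halting times.

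## 4 Certifiable Generation with Query Feedback

Membership queries reveal the short words of the target, whatever the enumeration. Theorem 3.1 turns this information into a certificate.

**Theorem 4.1.**

1. *There is an algorithm that, given $n$ and $\varepsilon$, certifiably generates $\mathrm{CF}_n$ with query feedback and with loss at most $\varepsilon$. It certifies within an elementary number of rounds.*
2. *There is a computable query-feedback generator that takes no parameters and has the following property. For all $n$, $\varepsilon$ and $K\in\mathrm{CF}_n$, from a round elementary in $n$ and $1/\varepsilon$ onward, every output $G$ satisfies $G\subseteq K$ and $h(G)\ge h(K)-\varepsilon$.*

*Proof.* Both generators query the words of $\Sigma^+$ in shortlex order. Once all words of length at most $N(n,\varepsilon)$ have been queried, let $G(n,\varepsilon)$ be the intersection of the members of $\mathrm{CF}_n$ that agree with the answers on these words. If there is no such member, let it be $\Sigma^+$. This set is available by round $|\Sigma|^{N(n,\varepsilon)+1}$, and it is infinite by Theorem 3.1.

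If $K\in\mathrm{CF}_n$, then $K$ is among the intersected languages, and so is every other member of $\mathrm{CF}_n$ consistent with the interaction. Theorem 3.1 gives $h(G(n,\varepsilon))\ge h(K)-\varepsilon$. For (1), output and certify $G(n,\varepsilon)$ as soon as it is available.

For (2), in round $t$ output $G(j,1/j)$ for the largest $j\le t$ for which it is available. The claim holds once $j\ge\max(n,1/\varepsilon)$. Until a set is available, both generators output $\Sigma^+$. ∎

Neither the loss nor the queries can be removed. To show this we use the following lemma, proved in Appendix B.

**Lemma 4.2 (hard instances).** *It is undecidable whether a grammar generates $\Sigma^+$, even under the promise that its language $L$ is infinite and either equals $\Sigma^+$ or satisfies $|L^{\le t}|=O(\exp(rt))$ for some $r<1$.*

**Theorem 4.2.**

1. *No algorithm, given $n$, certifiably generates $\mathrm{CF}_n$ with query feedback and with loss $0$. The same holds if certified outputs are instead required to satisfy $\limsup_t|G^{\le t}|/|K^{\le t}|>0$.*
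2. *Without queries, no generator certifiably generates $\mathrm{CF}_n$ with loss less than $1$, for any $n\geq1$.*

*Proof.* For (1), suppose that such an algorithm exists. Take an instance $L$ of Lemma 4.2 with $n$ nonterminals. Run the algorithm on the shortlex enumeration of $\Sigma^+\in\mathrm{CF}_n$, answering every query positively, until it certifies a set $G$. Let $T$ be the finite set of examples and queried words.

If $T\not\subseteq L$, then $L\ne\Sigma^+$. If $T\subseteq L$, then $L$ is consistent with the interaction, so $G\subseteq L$. Since $G$ has entropy $1$ or positive upper density in $\Sigma^+$, the promise forces $L=\Sigma^+$. We have decided the problem of Lemma 4.2, a contradiction.

For (2), both $0^+$ and $\Sigma^+$ belong to $\mathrm{CF}_1$. On some finite prefix of an enumeration of $0^+$, the generator certifies a subset of $0^+$. That prefix also begins an enumeration of $\Sigma^+$, and for this target the loss is $1$. ∎

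## 5 Stable and Certifiable Generation with a Teacher

By [MPVZ26], a collection is stably generatable exactly when there are finite sets $T_L\subseteq L$ with two properties. First, $T_L\subseteq L'$ and $T_{L'}\subseteq L$ imply $T_L=T_{L'}$. Second, the languages with any given witness have an infinite intersection. For erasing pattern languages, they take the first two words of each language as its witness.

For context-free languages we take $T_L=L^{\le N(n,\varepsilon)}$. The first property is immediate, and Theorem 3.1 gives a much stronger form of the second.

**Theorem 5.1.** *There is an algorithm that, given $n$ and $\varepsilon$, stably generates $\mathrm{CF}_n$ without queries and with loss at most $\varepsilon$. For every target $K$, the set $K^{\le N(n,\varepsilon)}$ is a stable generation teaching set. With loss $0$, no computable function of $n$ bounds the length of the words needed in such teaching sets, even for noncomputable generators.*

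*Proof.* Let $N=N(n,\varepsilon)$, and let $T$ be the set of observed words of length at most $N$. Output the intersection of all $L\in\mathrm{CF}_n$ with $L^{\le N}=T$, or $\Sigma^+$ if there are none. Once $K^{\le N}$ has appeared, $T=K^{\le N}$ forever. The output is then a fixed subset of $K$, and Theorem 3.1 bounds its loss.

Now suppose that a computable $B(n)$ bounds the lengths for loss $0$. Let $L\in\mathrm{CF}_n$ be an instance of Lemma 4.2 that contains all nonempty words of length at most $B(n)$. Then $L$ contains the teaching set of $\Sigma^+$. On a sequence listing the teaching sets of both $L$ and $\Sigma^+$, the output is contained in $L$ and has entropy $1$. Hence $L=\Sigma^+$. Testing the words up to length $B(n)$ would thus decide the problem of Lemma 4.2. ∎

By Theorem 4.2, positive examples cannot certify breadth. They can certify an infinite set: in a finite collection, one well-chosen example suffices [MPVZ26]. That example is chosen outside all finite intersections, and for grammars the sizes of these intersections have no computable bound [ABCK25]. Lemma 3.4 provides an effective choice.

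**Theorem 5.2.** *There is an algorithm that, given $n$, certifiably generates $\mathrm{CF}_n$ without queries. Every target contains a word of elementary length whose appearance guarantees certification.*

*Proof.* Call a word *$n$-periodic* if it equals $ux^Mwy^Mv$ with $xy\ne\Lambda$ and $M\ge M_0(n,|uxwyv|)$. This property is decidable. When the first $n$-periodic example appears, output and certify the intersection of all members of $\mathrm{CF}_n$ that contain it. Before that, output $\Sigma^+$.

The certificate is sound by construction. Applying Lemma 3.4 to each intersected language and multiplying the periods shows that the output is infinite. By the pumping lemma, each $K\in\mathrm{CF}_n$ contains $ux^Mwy^Mv$ for all $M$, for some words with $xy\neq\Lambda$ and $|uxwyv|\le2^{n+1}$. So $K$ contains an $n$-periodic word of elementary length. ∎

## 6 Conclusion

Short words do not determine a context-free language within any computable bound. We have shown that they do determine a sublanguage of almost full entropy, within an elementary bound. This makes the finite witnesses of [MPVZ26] effective for context-free grammars, and shows that every positive entropy loss can be certified with queries while zero loss cannot.

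Our bound is a tower of fixed height. It is not practical, and we have not determined the optimal one. Two extensions remain open. The first is to assume only that each $L_i$ *contains* the short words of $L_1$, and to conclude that the intersection has entropy at least $h(L_1)-\varepsilon$. Proposition 3.5 applies in that setting, but Proposition 3.6 needs an upper bound on each $h(L_i)$. The second is to treat multiple context-free grammars, whose pieces can cross.

**AI Disclosure.** This paper, including its proofs, was produced by an AI system.

## Appendix A. Proofs Omitted from Section 3

**Proof of Lemma 3.2.** View the parse tree as a binary tree whose leaves apply rules $A\to a$. Mark the first position of every block. A *fork* is a node both of whose child subtrees contain a marked leaf. There are $k-1$ forks. Deleting the edges from forks to their children leaves $2k-1$ components.

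Consider a component whose root is labeled $A$. The subtree of this root contains a marked leaf. Starting at the root, follow the unique child whose subtree contains a marked leaf, until a fork or a marked leaf is reached. The subtrees hanging off this path contain no marked leaf, so they lie entirely in the component. Let $I$ and $J$ be the positions in the subtrees on the left and on the right of the path.

If the path ends at a fork, let $B$ be its label. If it ends at a marked leaf, let $B=\Lambda$ and add that leaf to $J$. This defines the piece $(A,B,I,J)$ of the component.

The sets $I$ and $J$ are intervals, and together these intervals partition the positions. An interval can contain a marked position only as its first element, which gives (a). For (b), the component itself shows that $W$ satisfies the piece. Given another word that satisfies all pieces, replace each component by the corresponding derivation and keep the rules at the forks. This yields a parse tree of that word.

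The root of the component gives (c). For (d), if $i<j<i'$ with $i,i'$ in one piece and $j$ in another, then $j$ lies between the two intervals of the first piece. The second component is then below the fork of the first. All its positions lie between those two intervals, so none exceeds $i'$.

Finally, the components form a binary tree with $k$ leaves, which has at most $4^k$ possible shapes. The skeleton is determined by this shape, together with two labels and two lengths in $\{0,\dots,\ell\}$ for each piece. This gives the stated bound. ∎

**Proof of Lemma 3.3.** Call $A$ *expansive* if $A\Rightarrow^*s_1As_2As_3$ for some terminal words $s_1,s_2,s_3$. By removing repeated nonterminals along paths of derivations, we obtain $c_0=2^{O(n)}$ such that:

- every $A$ has derivations $S\Rightarrow^*uAv$ and $A\Rightarrow^*w$ with $|uwv|\le c_0$;
- every expansive $A$ has a derivation as above with $|s_1s_2s_3|\le c_0$;
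- some $C_{A,A}(p,q)$ with $1\le p+q\le c_0$ is nonempty, because $L$ is infinite.

For $t\ge c_0$, let $r_t$ be the largest value of $\log|C_{A,A}(p,q)|/(p+q)$ over the nonempty sets with $1\le p+q\le t$. Each such set is the set of pairs of a core in $L$ with $|uwv|\le c_0$. Hence $0\le r_t\le h(L)\le1$.

*Counting derived words.* Fix $t$ and put $r=r_{t+c_0}$. Define
$$F_0=\exp(c_0),\qquad F_j=(t+1)^3(n^2+|\Sigma|)\,F_{j-1}^2.$$
We prove the following by induction on $j$. For every set $U$ of $j$ nonterminals, every $A\in U$, and every $t'\le t$, at most $F_j\exp(rt')$ words of length $t'$ have a parse tree rooted at $A$ with all labels in $U$. The case $j=0$ is vacuous.

If $A$ is expansive, then $W\mapsto(s_1Ws_2,s_3)$ injects these words into a set $C_{A,A}(p,q)$ with $p+q\le t'+c_0$. So there are at most $F_0\exp(rt')$ of them.

If $A$ is not expansive, then the nodes labeled $A$ lie on one path. Cutting at the lowest of them writes the word as $xW'y$ with $A\Rightarrow^*xAy$. Here $W'$ is a letter, or $W'=W_1W_2$ where $W_1$ and $W_2$ have trees with labels in $U\setminus\{A\}$. There are at most $(t+1)^3$ choices of lengths, at most $n^2+|\Sigma|$ choices of the rule at that node, and at most $\exp(r|xy|)$ choices of $(x,y)$. The induction hypothesis gives the bound $F_j\exp(rt')$.

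We have $F_n\le(t+2)^{c_1}$ for an elementary $c_1$. Substituting a fixed shortest word for $B$ injects $C_{A,B}(p,q)$ into the set of words of one length, at most $p+q+c_0$, derived from $A$. Hence, for an elementary $c_2$,
$$|C_{A,B}(p,q)|\le(p+q+2)^{c_2}\exp\big(r_{p+q+2c_0}\,(p+q)\big). \tag{5}$$
Since $r_t\le h(L)$, this proves (a).

*Finding a short core.* Cut the words of length $t$ into $k=\lceil t/\ell\rceil$ blocks of length at most $\ell$. A word of $L$ is determined by a skeleton and the contents of its pieces. By Lemma 3.2 and (5),
$$|L\cap\Sigma^t|\le\big(2(n+1)(\ell+1)\big)^{4k}\,(2\ell+2)^{2kc_2}\,\exp(r_{2\ell+2c_0}\,t).$$
Take an elementary $c\ge\max(2c_0,\ 4n+4+2c_2)$. Then
$$\limsup_{t\to\infty}\frac{\log|L^{\le t}|}{t}\ \le\ r_{2\ell+2c_0}+\frac{c\log(2\ell+2)}{\ell}.$$
The core attaining $r_{2\ell+2c_0}$ proves (b). Letting $\ell\to\infty$ also shows that the limit in Definition 2.1 exists. ∎

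**Proof of Lemma 3.4.** We use Parikh's theorem [Par66] with the bound given by its standard proof. For a grammar with $\nu$ nonterminals, the set of letter-count vectors of the language is a finite union of linear sets whose base and period vectors have entries at most $2^{O(\nu^2)}$.

Let $V=\{(i,j):ux^iwy^jv\in L\}$. The language $\{0^i1^j:(i,j)\in V\}$ is the image of $L$ under a finite transducer of size $O(s+1)$. Apart from the empty word, it therefore has a grammar of size polynomial in $n$ and $s$. So $V$ is a finite union of linear sets whose base and period vectors have entries at most some elementary $E=E(n,s)$. Put $M_0=E^2+E+1$.

Write $(M,M)$ as the base of one of these linear sets plus a sum of nonzero periods. Suppose that every summand has its first coordinate strictly larger than its second. The coordinates of the base differ by at most $E$, so there are at most $E$ summands. This gives $M\le E+E^2$, a contradiction. The same holds with the coordinates exchanged.

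Hence some nonzero period lies on the diagonal, or two periods lie on opposite sides of it. In either case, a nonnegative integer combination of periods equals $(R,R)$ with $R\ge1$. Therefore $(M+jR,M+jR)\in V$ for every $j\ge0$. ∎

## Appendix B. Proofs Omitted from Section 4

**Proof of Lemma 4.2.** It is undecidable whether a context-free language $I\subseteq\{\mathsf a,\mathsf b\}^*$ equals $\{\mathsf a,\mathsf b\}^*$ [HU79]. Define a morphism by $\varphi(\mathsf a)=00$, $\varphi(\mathsf b)=01$ and $\varphi(\#)=1$, and put
$$L'=\varphi\big((I\#)^*I\big)\cdot\{\Lambda,0\}\ \cup\ 0^*.$$
Let $L$ consist of the words of $\Sigma^+$ that belong to $L'$ after every letter other than $0$ is replaced by $1$. Then $L$ is infinite, and a grammar for it is computable from one for $I$.

Every binary word is, in exactly one way, a sequence of codewords $00,01,1$ followed by at most one $0$. So if $I=\{\mathsf a,\mathsf b\}^*$, then $L=\Sigma^+$.

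Otherwise, take $x\notin I$. Every occurrence of $1$ ends a codeword. Hence the decoding of any word that contains $F=1\,\varphi(\#x\#)$ contains $\#x\#$, and such a word is not in $L'$. So no word of $L$ has $F$ as a factor, and
$$|L\cap\Sigma^t|\le\big(|\Sigma|^{|F|}-1\big)^{\lfloor t/|F|\rfloor}\,|\Sigma|^{|F|}.$$
It follows that $|L^{\le t}|=O(\exp(rt))$ for some $r<1$. ∎
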